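\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathscr A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\ff}{\varphi}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\wk}{\diamond}
\newcommand{\tR}{\triangleright}
\newcommand{\tL}{\triangleleft}
\newcommand{\cont}[1]{\overset{#1}{\frown}}
\newcommand{\Kol}{d_{\mathrm{Kol}}}
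\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\bf Multidimensional semicircular limits\\[3pt] on Wigner chaoses of unbounded order}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small
\noindent{\bf Abstract}: We consider vectors of self-adjoint multiple Wigner integrals whose orders vary arbitrarily along the sequence, and whose covariances converge to those of a semicircular family with nonzero components. We prove that componentwise weak convergence to this family implies joint weak convergence. For fixed orders, this is a theorem of Nourdin, Peccati and Speicher. For unbounded orders the fourth moments may diverge, and we replace them by a truncated fourth moment, which gives a necessary and sufficient condition. For components of unit variance, we also bound the joint error, tested on products of exponentials, by the fourth root of the marginal Kolmogorov distances. The constant depends neither on the orders nor on the dimension, and the exponent is optimal.

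\medskip
\noindent{\bf Key words}: Asymptotic Freeness; Free Probability; Multidimensional Limit Theorems; Semicircular Law; Truncated Fourth Moment; Wick Product; Wigner Chaos.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 46L54, 60F05, 60H05.
\par}

\section{Introduction}

Consider a sequence of multiple Wiener--It\^o integrals with a fixed order and unit variance. Nualart and Peccati \cite{NuPe} proved that it is asymptotically Gaussian exactly when its fourth moments tend to $3$. Peccati and Tudor \cite{PeTu} then showed that a vector of multiple integrals, with fixed orders and converging covariances, is asymptotically Gaussian as soon as each of its components is.

Both results have free counterparts. Let $S$ be a free Brownian motion on a tracial $W^*$-probability space $(\A,\ff)$, and write $I(f)$ for the multiple Wigner integral of a kernel $f\in L^2(\RR_+^n)$. These integrals form the $n$th {\it Wigner chaos} $\cH_n$ (see Section \ref{ss:free}). In the next statement, the equivalence of (2) and (3) is due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS}. Their equivalence with (1) is the main theorem of Nourdin, Peccati and Speicher \cite{NPS}.

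\begin{theorem}[See \cite{KNPS,NPS}]\label{t:NPS}
Fix integers $n_1,\dots,n_d\ge1$ and a semicircular family $(s_1,\dots,s_d)$ with positive definite covariance $c$. Let $F_k^{(i)}\in\cH_{n_i}$ be self-adjoint, with $\ff[F_k^{(i)}F_k^{(j)}]\to c(i,j)$ for all $i,j$. As $k\to\infty$, there is equivalence between:
\begin{itemize}
\item[(1)] the joint moments of $(F_k^{(1)},\dots,F_k^{(d)})$ tend to those of $(s_1,\dots,s_d)$;
\item[(2)] for every $i$, the moments of $F_k^{(i)}$ tend to those of $s_i$;
\item[(3)] for every $i$, $\ff[(F_k^{(i)})^4]\to2c(i,i)^2$.
\end{itemize}
\end{theorem}

Several quantitative versions are now available. In dimension one, Bourguin and Campese \cite{BC} treated fully symmetric kernels. C\'ebron \cite{Ce} proved that a self-adjoint $F\in\cH_n$ with unit variance lies within Wasserstein distance $n^{3/4}(\ff[F^4]-2)^{1/4}$ of the standard semicircular law. For vectors, Diez \cite{Di} bounded the free Wasserstein distance by means of second and fourth cumulants. There are also extensions to the free Poisson chaos \cite{Bo} and, in dimension one, to sums of two integrals whose orders have opposite parities \cite{KM,CL}.

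All these results rest on fourth moments. To use them for the implication (2) $\Rightarrow$ (1), one first needs to know that convergence of the laws entails convergence of the fourth moments. For bounded orders, this follows from the inequality $\|F\|_\infty\le(n+1)\|F\|_2$ on $\cH_n$. For unbounded orders it is false. In Example \ref{ex:cheb} we exhibit integrals $F_k$ with unit variance whose laws converge to the standard semicircular law, although the fourth moments diverge along {\it every} sequence of self-adjoint multiple integrals $F_k'$ with $\|F_k'-F_k\|_2\le1/2$. Even a fourth moment bound with a universal constant says nothing about such sequences.

Our purpose is to show that componentwise convergence implies joint convergence all the same, with no restriction on the orders. Since moments may diverge, we work with {\it weak} convergence. For a vector, this means convergence of the traces of all products of bounded continuous functions of its components (see Definition \ref{d:weak}). The role of the fourth moment is taken over by
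\begin{equation}\label{e:Delta}
\Delta(F)=\ff\big[F^4\one_{\{|F|\le3\}}\big]+250\,\ff\big[F^2\one_{\{|F|>3\}}\big]-2,
\end{equation}
defined for self-adjoint $F$ with $\ff[F^2]=1$. The underlying test function has only quadratic growth. We have not optimized the numerical constants.

\begin{theorem}\label{t:main}
Let $d\ge1$, and let $(s_1,\dots,s_d)$ be a semicircular family with covariance $c$, where $c(i,i)>0$ for all $i$. For $k\ge1$ and $i=1,\dots,d$, let $F_k^{(i)}$ be a self-adjoint multiple Wigner integral of an arbitrary order $n_k^{(i)}\ge1$. Assume that
\begin{equation}\label{e:cov}
\lim_{k\to\infty}\ff[F_k^{(i)}F_k^{(j)}]=c(i,j),\qquad i,j=1,\dots,d.
\end{equation}
As $k\to\infty$, there is equivalence between:
\begin{itemize}
\item[(1)] the vector $F_k=(F_k^{(1)},\dots,F_k^{(d)})$ converges weakly to $(s_1,\dots,s_d)$;
\item[(2)] for every $i$, the law of $F_k^{(i)}$ converges weakly to that of $s_i$;
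\item[(3)] for every $i$, $\Delta\big(F_k^{(i)}/\|F_k^{(i)}\|_2\big)\to0$;
\item[(4)] for every $i$, each weak limit point $\mu$ of the laws of $F_k^{(i)}$ satisfies $\int x^2d\mu=c(i,i)$ and $\int x^4d\mu\le2c(i,i)^2$.
\end{itemize}
\end{theorem}

\begin{remark}
If the orders are bounded, so are the operator norms. Weak convergence is then convergence of moments, and (4) is equivalent to the usual fourth moment condition. Thus Theorem \ref{t:main} contains Theorem \ref{t:NPS}. For unbounded orders, the usual condition implies (4), so it remains sufficient. However, it is no longer necessary, and it no longer implies convergence of higher moments (Example \ref{ex:cheb}).
\end{remark}

The next statement is a non-asymptotic form of Theorem \ref{t:main}. It allows for additional components which need not be close to semicircular. We write $\Kol$ for the uniform distance between distribution functions.

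\begin{theorem}\label{t:quant}
Let $F_1,\dots,F_d$ be self-adjoint multiple Wigner integrals with unit variance and orders $n_1,\dots,n_d\ge1$. Let $m\ge0$, and let $G_1,\dots,G_m$ be self-adjoint multiple Wigner integrals with $\|G_j\|_2\le1$ and orders between $1$ and $\min_in_i$. Let $(s_1,\dots,s_d)$ be a semicircular family with the same covariance as $(F_1,\dots,F_d)$, free from $(G_1,\dots,G_m)$. Set
\[
Z=(F_1,\dots,F_d,G_1,\dots,G_m),\qquad \widetilde Z=(s_1,\dots,s_d,G_1,\dots,G_m),
\]
and $\beta=\max_{i,j}|\ff[F_iG_j]|$, with $\beta=0$ if $m=0$. Then
\begin{equation}\label{e:kol}
0\le\Delta(F_i)\le10^4\,\Kol(F_i,s_i),\qquad i=1,\dots,d.
\end{equation}
Moreover, for all $r\ge1$, $l_1,\dots,l_r\in\{1,\dots,d+m\}$ and $t_1,\dots,t_r\in\RR$,
\begin{multline}\label{e:quant}
\Big|\ff\big[e^{\ii t_1Z_{l_1}}\cdots e^{\ii t_rZ_{l_r}}\big]-\ff\big[e^{\ii t_1\widetilde Z_{l_1}}\cdots e^{\ii t_r\widetilde Z_{l_r}}\big]\Big|\\
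\le\big(|t_1|+\dots+|t_r|\big)^2\Big(8\max_i\Delta(F_i)^{1/4}+\beta\Big).
\end{multline}
\end{theorem}

\begin{remark}\label{r:opt}
For $m=0$, the right-hand side of \eqref{e:quant} is at most
\[
80\,\big(|t_1|+\dots+|t_r|\big)^2\max_i\Kol(F_i,s_i)^{1/4}.
\]
The exponent $1/4$ cannot be increased, here or in \eqref{e:quant}, even for the fixed orders $(2,1,1)$ and with a larger constant (Example \ref{ex:opt}). Unlike \cite{Di}, we do not estimate the free Wasserstein distance.
\end{remark}

Finally, we obtain a criterion for asymptotic freeness in which only one of the two vectors has to be asymptotically semicircular. It is modelled on a theorem of Nourdin and Rosi\'nski \cite{NR} for Wiener chaoses of fixed orders. Asymptotic freeness of Wigner integrals with fixed orders and fully symmetric kernels was studied by Bourguin and Nourdin \cite{BN}.

\begin{theorem}\label{t:free}
Suppose that the assumptions and the equivalent assertions of Theorem \ref{t:main} hold. Let $G_k=(G_k^{(1)},\dots,G_k^{(m)})$ be vectors of self-adjoint multiple Wigner integrals, bounded in $L^2$, whose orders lie between $1$ and $\min_in_k^{(i)}$. Take $s=(s_1,\dots,s_d)$ free from $G_k$. Then $(F_k,G_k)$ and $(s,G_k)$ are asymptotically equivalent, in the sense of Definition \ref{d:weak}, if and only if $\ff[F_k^{(i)}G_k^{(j)}]\to0$ for all $i,j$.
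\end{theorem}

The main difficulty is that truncating an integral takes it out of its chaos, while the truncation error is small only in $L^2$. We handle this with an identity for the Wick product (Lemma \ref{l:four}), whose terms can be estimated without reference to the order. It is in the spirit of the Cotlar identity of Mei and Ricard \cite{MR}, of which Caspers \cite{Ca} gave a version on Fock space. The identity shows that an almost semicircular integral acts on bounded elements almost as the sum of a creation and an annihilation operator. We then use an approximate form of Voiculescu's dual systems \cite{Vo}, followed by an interpolation as in \cite[Theorem 1.10]{KNPS}.

Section \ref{s:def} fixes the notation and develops the calculus of the Wick product. The three theorems are proved in Section \ref{s:proofs}, which ends with the two examples.

\section{Definitions and notation}\label{s:def}

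General references for this section are \cite{BS,KNPS,NS}.

\subsection{Free Brownian motion and Wigner integrals}\label{ss:free}

Throughout, $\A$ is the von Neumann algebra generated by the free Brownian motion $S$, and $\ff$ is its faithful normal tracial state. We write $L^p=L^p(\A,\ff)$, with norm $\|A\|_p=\ff[|A|^p]^{1/p}$. The operator norm is $\|\cdot\|_\infty$, and $\la A,B\ra=\ff[B^*A]$. A {\it semicircular family} with covariance $c$, a real positive semidefinite matrix, is a self-adjoint vector whose only nonzero free cumulants are $\kappa_2(s_i,s_j)=c(i,j)$.

For $f\in L^2(\RR_+^n)$, $g\in L^2(\RR_+^m)$ and $0\le p\le\min(n,m)$, the $p$th {\it contraction} is
\[
f\cont{p}g\,(x,y)=\int_{\RR_+^p}f(x,u_1,\dots,u_p)\,g(u_p,\dots,u_1,y)\,du,\qquad x\in\RR_+^{n-p},\ y\in\RR_+^{m-p}.
\]
Its norm is at most $\|f\|\,\|g\|$. We also set $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$.

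We use the following facts from \cite[Section 5.3]{BS}. The map $I$ is an isometry from $L^2(\RR_+^n)$ onto a subspace $\cH_n\subset\A$ of $L^2$, with $\cH_0=\CC$. One has $I(f)^*=I(f^*)$, the orthogonal decomposition $L^2=\bigoplus_{n\ge0}\cH_n$, and the product formula
\begin{equation}\label{e:prod}
I(f)I(g)=\sum_{p=0}^{\min(n,m)}I(f\cont{p}g).
\end{equation}
The finite sums of multiple integrals form a $\sigma$-weakly dense $*$-subalgebra $\cP$ of $\A$. Integrals of real functions of one variable form semicircular families, and integrals over disjoint time intervals are free.

We fix a real orthonormal basis $(e_j)_{j\ge1}$ of $L^2(\RR_+)$ and put $\sigma_j=I(e_j)$. The $\sigma_j$ are free standard semicircular variables.

\subsection{Wick products and full contractions}

\begin{definition}
For $A=I(f)\in\cH_n$ and $B=I(g)\in\cH_m$, set
\[
A\wk B=I(f\otimes g),\qquad A\tR B=I(f\cont{n}g),\qquad A\tL B=I(f\cont{m}g),
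\]
with $A\tR B=0$ if $n>m$, and $A\tL B=0$ if $m>n$. The three operations are extended to $\cP$ by bilinearity. We call $\wk$ the {\it Wick product}.
\end{definition}

The Wick product is associative and has unit $1$. For $A,B,C\in\cP$, the definitions give
\begin{gather}
(A\wk B)^*=B^*\wk A^*,\qquad(A\tR B)^*=B^*\tL A^*,\qquad\ff[A\wk B]=\ff[A]\ff[B],\label{e:star}\\
\ff[A(B\tR C)]=\ff[(A\wk B)C],\qquad\ff[(A\tL B)C]=\ff[A(B\wk C)].\label{e:dual}
\end{gather}
In particular, $\ff[B\tR C]=\ff[BC]$.

\begin{lemma}\label{l:L1}
For all $A,B\in\cP$, one has $\|A\wk B\|_1\le2\|A\|_2\|B\|_2$.
\end{lemma}

\begin{proof}
For kernels $f,g$ of orders greater than $p$, Parseval's identity gives
\[
\sum_j(f\cont1e_j)\cont{p}(e_j\cont1g)=f\cont{p+1}g.
\]
By \eqref{e:prod} and bilinearity, it follows that
\[
AB-A\wk B=\sum_j(A\tL\sigma_j)(\sigma_j\tR B).
\]
(The trace of this formula is \cite[Lemma 3.9]{Ce}.) Since $\sum_j\|A\tL\sigma_j\|_2^2\le\|A\|_2^2$ and $\sum_j\|\sigma_j\tR B\|_2^2\le\|B\|_2^2$, the claim follows from the H\"older and Cauchy--Schwarz inequalities.
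\end{proof}

Thus $\wk$ extends to a continuous bilinear map $L^2\times L^2\to L^1$. By duality, the formulas \eqref{e:dual} then define elements $B\tR C$ and $A\tL B$ of $L^2$ whenever $B\in L^2$ and $A,C\in\A$. They satisfy
\begin{equation}\label{e:hankel}
\|B\tR C\|_2\le2\|B\|_2\|C\|_\infty,\qquad\|A\tL B\|_2\le2\|A\|_\infty\|B\|_2.
\end{equation}
The relations \eqref{e:star} and \eqref{e:dual} remain valid for these extensions.

If $G$ belongs to a single chaos, then for all $B\in L^2$ and $C\in\A$ one has the better estimates
\begin{equation}\label{e:homog}
\begin{gathered}
\|G\wk B\|_2=\|B\wk G\|_2=\|G\|_2\|B\|_2,\\
\|B\tR G\|_2\le\|B\|_2\|G\|_2,\qquad\|G\tR C\|_2\le\|G\|_2\|C\|_2.
\end{gathered}
\end{equation}
Indeed, the maps $B\mapsto G\wk B$, $B\mapsto B\wk G$ and $B\mapsto B\tR G$ send distinct chaoses into orthogonal subspaces. It is therefore enough to bound them on one chaos, where the claims are clear. The last inequality follows from the first line and \eqref{e:dual}.

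\begin{lemma}\label{l:four}
For all $A,B,C,D\in\A$,
\begin{equation}\label{e:four}
\ff[A(B\wk C)D]=\ff[AB(C\tR D)]+\ff[(A\tL B)CD]-\ff[(A\tL B)(C\tR D)].
\end{equation}
\end{lemma}

\begin{proof}
Let first $B=I(f)$, $C=I(g)$ and $D=I(h)$, with $g$ of order $m$. The contraction $(f\otimes g)\cont{p}h$ equals $f\otimes(g\cont{p}h)$ if $p\le m$, and equals $f\cont{p-m}(g\cont{m}h)$ if $p\ge m$. We sum over $p$, using \eqref{e:prod} and noting that the term $p=m$, when present, belongs to both cases. This gives
\[
(B\wk C)D=B\wk(CD)+B(C\tR D)-B\wk(C\tR D).
\]
Multiplying by $A$ and using \eqref{e:dual}, we obtain \eqref{e:four} on $\cP$.

For fixed $A,D\in\cP$, each term of \eqref{e:four} is continuous in $(B,C)\in L^2\times L^2$, by Lemma \ref{l:L1} and \eqref{e:hankel}. So \eqref{e:four} extends to $B,C\in\A$. Next, for fixed $B,C,D\in\A$, the relations \eqref{e:dual} show that each term has the form $\ff[A\xi]$ with $\xi\in L^1$. Similarly, for fixed $A,B,C\in\A$, each term has the form $\ff[\xi D]$ with $\xi\in L^1$. By $\sigma$-weak density, the identity extends first to $A\in\A$ and then to $D\in\A$.
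\end{proof}

The proofs in Section \ref{s:proofs} are organized around the following quantity.

\begin{definition}
For a self-adjoint $F\in\cH_n$, with $n\ge1$ and $\|F\|_2=1$, set
\[
\delta(F)=\sup\big\{\|FA-F\wk A-F\tR A\|_2:\ A\in\A,\ \|A\|_\infty\le1\big\}.
\]
\end{definition}

By \eqref{e:prod} and \eqref{e:homog}, $\delta(F)=0$ when $n=1$.

\subsection{Weak convergence of vectors}

\begin{definition}\label{d:weak}
Let $(Z_k)$ and $(\widetilde Z_k)$ be two sequences of self-adjoint vectors of the same length, with components bounded in $L^2$. They are {\it asymptotically equivalent} if
\begin{equation}\label{e:weak}
\ff\big[h_1(Z_k^{(l_1)})\cdots h_r(Z_k^{(l_r)})\big]-\ff\big[h_1(\widetilde Z_k^{(l_1)})\cdots h_r(\widetilde Z_k^{(l_r)})\big]\longrightarrow0
\end{equation}
for all $r\ge1$, all indices $l_1,\dots,l_r$ and all bounded continuous $h_1,\dots,h_r:\RR\to\CC$. If moreover $\widetilde Z_k=Z$ does not depend on $k$, we say that $Z_k$ {\it converges weakly} to $Z$.
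\end{definition}

For a single variable, this is the usual weak convergence of laws.

\begin{lemma}\label{l:exp}
It suffices to check \eqref{e:weak} for functions of the form $h_j(x)=e^{\ii t_jx}$. In particular, \eqref{e:weak} holds if $\|Z_k^{(l)}-\widetilde Z_k^{(l)}\|_2\to0$ for every $l$.
\end{lemma}

\begin{proof}
Let $h$ be bounded and continuous, and let $R>0$. Fej\'er's theorem provides a trigonometric polynomial $q$, of period $2R+2$, with $\|q\|_\infty\le\|h\|_\infty$ and $|q-h|\le1/R$ on $[-R,R]$. For self-adjoint $Y$, Chebyshev's inequality gives
\[
\|q(Y)-h(Y)\|_2\le(1+2\|h\|_\infty\|Y\|_2)/R.
\]
Replacing the $h_j$ one at a time by such polynomials changes \eqref{e:weak} by $O(1/R)$, uniformly in $k$. This proves the first claim. The second follows from the bound $\|e^{\ii tY}-e^{\ii tY'}\|_2\le|t|\,\|Y-Y'\|_2$, which is a consequence of Duhamel's formula.
\end{proof}

\section{Proof of the main results}\label{s:proofs}

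In the first three propositions, $F\in\cH_n$ is self-adjoint, with $n\ge1$ and $\|F\|_2=1$. Given $K>0$, we write
\begin{equation}\label{e:trunc}
X=F\one_{\{|F|\le K\}},\qquad T=F-X,\qquad\eps=\|T\|_2,\qquad v=X^2-1-F\wk F.
\end{equation}
Without truncation, \eqref{e:prod} gives $\|v\|_2^2=\ff[F^4]-2$, which is the starting point of \cite{KNPS}. Our key step is a version of this relation that survives truncation, with an error independent of $n$.

\begin{proposition}\label{p:trunc}
With $L=2K+1$, one has
\begin{equation}\label{e:key}
\big(\|v\|_2-2L\eps\big)^2\le\ff[X^4]-2+(4L^2+4L+10)\,\eps^2.
\end{equation}
\end{proposition}

\begin{proof}
We have $XT=TX=0$, $XF=FX=X^2$ and $\ff[X^2]=1-\eps^2$. Put $g=F\tR T$ and $h=T\tR T$. Since $F\tR F=1$,
\begin{equation}\label{e:g}
F\tR X=1-g,\qquad X\tL F=1-g^*,\qquad X\tR T=g-h.
\end{equation}
Also, $\ff[g]=\ff[FT]=\eps^2$ and $\ff[h]=\eps^2$. Writing $h=T\tR F-T\tR X$, we deduce from \eqref{e:hankel} and \eqref{e:homog} that
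\begin{equation}\label{e:gh}
\|g\|_2\le\eps,\qquad\|h\|_2\le L\eps.
\end{equation}

Apply \eqref{e:four} to $(X,F,F,X)$. This gives
\[
\ff[X^2(F\wk F)]=2\re\ff[X^2(1-g)]-\|1-g\|_2^2=1-2\re\ff[X^2g]-\|g\|_2^2.
\]
As $F\wk F$ is self-adjoint, centered and of unit variance, it follows that
\begin{align}
\|v\|_2^2&=\ff[X^4]+2-2\ff[X^2]-2\ff[X^2(F\wk F)]\notag\\
&=\ff[X^4]-2+2\eps^2+4\re\ff[X^2g]+2\|g\|_2^2.\label{e:v}
\end{align}

To estimate $\ff[X^2g]$, apply \eqref{e:four} to $(X,F,X,T)$. The left-hand side vanishes by traciality, because $TX=0$. The second term on the right vanishes because $XT=0$. Hence
\[
0=\ff[X^2(g-h)]-\ff[(1-g^*)(g-h)].
\]
Since $\ff[g-h]=0$, this can be rewritten as
\begin{align*}
\ff[X^2g]+\|g\|_2^2&=\ff[X^2h]+\ff[g^*h]\\
&=\ff[h]+\ff[(F\wk F)h]+\ff[vh]+\ff[g^*h].
\end{align*}
By \eqref{e:dual} and \eqref{e:homog},
\[
\big|\ff[(F\wk F)h]\big|=\big|\ff[((F\wk F)\wk T)\,T]\big|\le\eps^2.
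\]
Together with \eqref{e:gh}, this yields
\[
\re\ff[X^2g]+\|g\|_2^2\le(2+L)\eps^2+L\eps\|v\|_2.
\]
Inserting this bound into \eqref{e:v}, we obtain
\[
\|v\|_2^2\le\ff[X^4]-2+(10+4L)\eps^2+4L\eps\|v\|_2,
\]
which is \eqref{e:key}.
\end{proof}

We next show that $v$ and $\eps$ control the action of $F$ on the whole unit ball of $\A$.

\begin{proposition}\label{p:delta}
For every $K>0$,
\begin{equation}\label{e:delta1}
\delta(F)\le\eps+\big(5\|v\|_2+8\eps\big)^{1/2}.
\end{equation}
Furthermore, $\Delta(F)\ge0$ and
\begin{equation}\label{e:delta2}
\delta(F)\le\tfrac{11}2\,\Delta(F)^{1/4}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\|A\|_\infty\le1$ and $w=XA-F\tR A$. Applied to $(A^*,F,F,A)$, the identity \eqref{e:four} reads
\[
\ff[A^*(F\wk F)A]=2\re\la FA,F\tR A\ra-\|F\tR A\|_2^2.
\]
We expand $\|w\|_2^2$ and substitute $X^2=1+v+F\wk F$, to get
\begin{equation}\label{e:w1}
\|w\|_2^2=\|A\|_2^2+\ff[A^*vA]+2\re\la TA,F\tR A\ra\le\|A\|_2^2+\|v\|_2+2\eps.
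\end{equation}

Now put $u=A\tR A^*$, so that $\|u\|_2\le2$ by \eqref{e:hankel}. From \eqref{e:four} applied to $(X,F,A,A^*)$, and from \eqref{e:g},
\[
\la F\wk A,XA\ra=\ff[X^2u]+\ff[(1-g^*)(AA^*-u)].
\]
On the other hand, \eqref{e:star} and \eqref{e:dual} give
\[
\la F\wk A,F\tR A\ra=\ff[A^*(F\wk F\wk A)]=\ff[(F\wk F)u].
\]
Subtracting, we find $\la F\wk A,w\ra=\|A\|_2^2+\ff[vu]+\ff[g^*(u-AA^*)]$. Therefore
\begin{equation}\label{e:w2}
\re\la F\wk A,w\ra\ge\|A\|_2^2-2\|v\|_2-3\eps.
\end{equation}
Since $\|F\wk A\|_2=\|A\|_2$, the estimates \eqref{e:w1} and \eqref{e:w2} imply
\[
\|w-F\wk A\|_2^2\le5\|v\|_2+8\eps.
\]
As $\|FA-XA\|_2\le\eps$, this proves \eqref{e:delta1}.

For the last assertions, take $K=3$. Then $L=7$ and $4L^2+4L+10=234$, so that \eqref{e:key} becomes
\[
\big(\|v\|_2-14\eps\big)^2+16\eps^2\le\Delta(F).
\]
Hence $\Delta(F)\ge0$, $\eps\le\frac14\Delta(F)^{1/2}$, and
\[
5\|v\|_2+8\eps=5\big(\|v\|_2-14\eps\big)+78\eps\le25\,\Delta(F)^{1/2}.
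\]
Finally, $\eps\le1$ implies $\eps\le\eps^{1/2}\le\frac12\Delta(F)^{1/4}$, and \eqref{e:delta2} follows from \eqref{e:delta1}.
\end{proof}

The third step is an approximate integration by parts formula. We say that $Y\in\A$ is {\it affine in $F$} if
\begin{equation}\label{e:affine}
\ff[(B\wk F)(A\tR Y)]=\ff[A]\,\ff[B]\,\ff[FY]\qquad\text{for all }A,B\in L^2.
\end{equation}
This condition is linear in $Y$. It holds in each of the following two cases:
\begin{itemize}
\item[(a)] $Y\in\cH_q$ with $q\le n$;
\item[(b)] $n=1$, the kernel of $F$ vanishes on $[0,1]$, and $Y\in\cH_q$ has its kernel supported in $[0,1]^q$.
\end{itemize}
Indeed, by continuity we may assume that $A$ and $B$ are multiple integrals. The left-hand side of \eqref{e:affine} is then $\ff[(B\wk F\wk A)Y]$. In case (a), both sides vanish unless $A$ and $B$ are constants, and for constants they agree. In case (b), both sides vanish because of the supports.

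We also use the seminorm
\[
\nu(Y)=\sup\{\|A\tR Y\|_2:\ \|A\|_\infty\le1\}.
\]
By \eqref{e:homog}, $\nu(Y)\le\|Y\|_2$ when $Y$ belongs to a single chaos.

\begin{proposition}\label{p:ibp}
Let $Y_1,\dots,Y_r\in\A$ be self-adjoint and affine in $F$, and let $U=e^{\ii Y_1}\cdots e^{\ii Y_r}$. For $x\in[0,1]$, put
\[
A_{j,x}=e^{\ii Y_1}\cdots e^{\ii Y_{j-1}}e^{\ii xY_j},\qquad B_{j,x}=e^{\ii(1-x)Y_j}e^{\ii Y_{j+1}}\cdots e^{\ii Y_r},
\]
and let $\gamma_j=\int_0^1\ff[A_{j,x}]\,\ff[B_{j,x}]\,dx$. Then
\[
\Big|\ff[FU]-\ii\sum_{j=1}^r\gamma_j\,\ff[FY_j]\Big|\le\delta(F)\sum_{j=1}^r\nu(Y_j).
\]
\end{proposition}

\begin{proof}
Consider the bounded bilinear form $\Lambda(A,B)=\ff[B(F\wk A)]$ on $\A$. We have $\Lambda(1,U)=\ff[FU]$ and $\Lambda(U,1)=0$. Differentiating $x\mapsto\Lambda(A_{j,x},B_{j,x})$ and summing over $j$, we obtain
\begin{equation}\label{e:tele}
\ff[FU]=\ii\sum_{j=1}^r\int_0^1\big\{\Lambda(A_{j,x},Y_jB_{j,x})-\Lambda(A_{j,x}Y_j,B_{j,x})\big\}\,dx.
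\end{equation}
Let $A,B$ be unitary and let $Y$ be affine in $F$. Then $\Lambda(A,YB)=\ff[B(F\wk A)Y]$ and $\Lambda(AY,B)=\ff[(B\tL F)AY]$. Hence \eqref{e:four}, applied to $(B,F,A,Y)$, gives
\[
\Lambda(A,YB)-\Lambda(AY,B)=\ff[(BF-B\tL F)(A\tR Y)].
\]
Taking adjoints in the definition of $\delta(F)$, we see that $\|BF-B\tL F-B\wk F\|_2\le\delta(F)$. By \eqref{e:affine}, it follows that
\[
\big|\Lambda(A,YB)-\Lambda(AY,B)-\ff[A]\ff[B]\ff[FY]\big|\le\delta(F)\,\nu(Y).
\]
It remains to insert this estimate into \eqref{e:tele}.
\end{proof}

Case (a) only covers variables whose order does not exceed that of $F$. For this reason, we replace the integrals by semicircular variables in decreasing order of their chaoses.

\begin{proposition}\label{p:interp}
In the setting of Theorem \ref{t:quant}, put $\theta=|t_1|+\dots+|t_r|$ and $\delta=\max_i\delta(F_i)$. The left-hand side of \eqref{e:quant} is at most $\theta^2(\sqrt2\,\delta+\beta)$.
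\end{proposition}

\begin{proof}
Apply a real isometry from $L^2(\RR_+)$ onto $L^2([0,1])$ in each variable of each kernel. By \eqref{e:prod}, the joint moments of $Z$ are unchanged. We may therefore assume that the kernels of all $F_i$ and $G_j$ are supported in unit cubes. We can then realize $s_1,\dots,s_d$ in $\cH_1$, with real kernels vanishing on $[0,1]$.

For $n\ge0$, let $Z^{[n]}$ be obtained from $Z$ by substituting $s_i$ for $F_i$ whenever $n_i>n$. Thus $Z^{[0]}=\widetilde Z$, and $Z^{[n]}=Z$ for large $n$. Fix $n$ such that $J=\{i:n_i=n\}$ is not empty. We join $Z^{[n]}$ to $Z^{[n-1]}$ by setting, for $0\le\alpha\le\pi/2$,
\[
Z_l(\alpha)=\cos\alpha\,F_l+\sin\alpha\,s_l\quad(l\in J),\qquad Z_l(\alpha)=Z^{[n]}_l\quad(l\notin J).
\]
Then $\nu(Z_l(\alpha))\le\sqrt2$ for all $l$.

Let $i\in J$. Each $Z_l(\alpha)$ is a linear combination of integrals of order at most $n$, so it is affine in $F_i$ by (a). It is also affine in $s_i$, by (a) and (b). Moreover, the derivative $Z_i'(\alpha)=-\sin\alpha\,F_i+\cos\alpha\,s_i$ satisfies
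\begin{equation}\label{e:orth}
\ff[Z_i'(\alpha)Z_l(\alpha)]=0\quad(l\le d),\qquad\big|\ff[Z_i'(\alpha)Z_l(\alpha)]\big|\le\beta\sin\alpha\quad(l>d).
\end{equation}
Indeed, the components of $Z$ are orthogonal to $s_1,\dots,s_d$. For $l\le d$ we also have $\ff[F_iF_l]=\ff[s_is_l]$, and this common value is zero if $l\notin J$.

Let $\psi(\alpha)=\ff[V_1\cdots V_r]$, where $V_j=e^{\ii t_jZ_{l_j}(\alpha)}$. By Duhamel's formula and traciality,
\[
\psi'(\alpha)=\sum_{j:\,l_j\in J}\ii t_j\int_0^1\ff[Z_{l_j}'(\alpha)\,U_{j,x}]\,dx,
\]
where
\[
U_{j,x}=e^{\ii(1-x)t_jZ_{l_j}(\alpha)}\,V_{j+1}\cdots V_r\,V_1\cdots V_{j-1}\,e^{\ii xt_jZ_{l_j}(\alpha)}.
\]
This is a product of exponentials of components of $Z(\alpha)$, and the absolute values of the coefficients add up to $\theta$. We apply Proposition \ref{p:ibp} to $U_{j,x}$ twice, once with $F_{l_j}$ and once with $s_{l_j}$. The numbers $\gamma$ are the same in both applications and have modulus at most one. Since $\delta(s_{l_j})=0$, we deduce from \eqref{e:orth} that
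\[
\big|\ff[Z_{l_j}'(\alpha)\,U_{j,x}]\big|\le\theta\,(\sqrt2\,\delta+\beta)\sin\alpha.
\]
Consequently,
\[
|\psi(\pi/2)-\psi(0)|\le\theta\,(\sqrt2\,\delta+\beta)\sum_{j:\,l_j\in J}|t_j|.
\]
The sets $J$ attached to different values of $n$ are disjoint, so the result follows by summing over $n$.
\end{proof}

We are now ready to prove the three theorems.

\begin{proof}[Proof of Theorem \ref{t:quant}]
The inequality \eqref{e:quant} follows from Proposition \ref{p:interp} and \eqref{e:delta2}, since $11\sqrt2/2<8$. The lower bound in \eqref{e:kol} is contained in Proposition \ref{p:delta}.

For the upper bound, let $q(x)=(x^4-250x^2)\one_{[-3,3]}(x)$. As $\ff[F_i^2]=1$ and $\|s_i\|_\infty=2$, we have
\[
\Delta(F_i)=\ff[q(F_i)]-\ff[q(s_i)].
\]
The total variation of $q$ is $4(2250-81)<10^4$, and an integration by parts gives \eqref{e:kol}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
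By \eqref{e:cov} and Lemma \ref{l:exp}, none of the assertions is affected if we divide each $F_k^{(i)}$ (for large $k$) and each $s_i$ by its $L^2$ norm. So we assume that all variances equal one. The implications (1) $\Rightarrow$ (2) $\Rightarrow$ (4) are immediate. Since the semicircular distribution function is continuous, (2) implies $\Kol(F_k^{(i)},s_i)\to0$, and hence (3) by \eqref{e:kol}. We now show that each of (3) and (4) implies
\begin{equation}\label{e:d0}
\lim_{k\to\infty}\delta(F_k^{(i)})=0,\qquad i=1,\dots,d,
\end{equation}
and that \eqref{e:d0} implies (1).

For (3), it suffices to use \eqref{e:delta2}. Assume (4) and fix $i$. By tightness, it is enough to prove \eqref{e:d0} along subsequences on which the law of $F_k^{(i)}$ converges weakly to some $\mu$. Let $K\ge1$ satisfy $\mu(\{-K,K\})=0$, and associate $X_k,\eps_k,v_k$ with $F_k^{(i)}$ as in \eqref{e:trunc}. By (4),
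\[
\lim_k\ff[X_k^4]=\int_{|x|\le K}x^4d\mu\le2,\qquad\lim_k\eps_k^2=1-\int_{|x|\le K}x^2d\mu=a_K^2,
\]
where $a_K=(\int_{|x|>K}x^2d\mu)^{1/2}$. Since $3\le L\le3K$, we have $4L^2+4L+10\le9L^2$, and \eqref{e:key} yields $\limsup_k\|v_k\|_2\le15Ka_K$. By \eqref{e:delta1},
\[
\limsup_k\delta(F_k^{(i)})\le a_K+(83Ka_K)^{1/2}.
\]
Now $K^2a_K^2\le\int_{|x|>K}x^4d\mu$, which tends to $0$ as $K\to\infty$. This proves \eqref{e:d0}.

Finally, assume \eqref{e:d0}, and let $c_k$ be the covariance matrix of $F_k$. By Proposition \ref{p:interp} with $m=0$ and Lemma \ref{l:exp}, $F_k$ is asymptotically equivalent to the semicircular family $c_k^{1/2}\sigma$, where $\sigma=(\sigma_1,\dots,\sigma_d)$. This family converges in $L^2$ to $c^{1/2}\sigma$, which has the same joint moments as $(s_1,\dots,s_d)$. Hence (1) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:free}]
After rescaling, we may assume that $\|F_k^{(i)}\|_2=1$ and $\|G_k^{(j)}\|_2\le1$. The previous proof shows that \eqref{e:d0} holds. Suppose that all $\ff[F_k^{(i)}G_k^{(j)}]$ tend to zero. By Proposition \ref{p:interp} and Lemma \ref{l:exp}, $(F_k,G_k)$ is asymptotically equivalent to $(c_k^{1/2}\sigma,G_k)$, where $\sigma$ is now a standard semicircular family free from $G_k$. As before, $c_k$ can then be replaced by $c$.

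Conversely, assume the asymptotic equivalence, and let $h_R(x)=\max(-R,\min(x,R))$. We have
\[
\|F_k^{(i)}-h_3(F_k^{(i)})\|_2^2\le1-\ff[h_3(F_k^{(i)})^2]\longrightarrow0,\qquad\|G_k^{(j)}-h_R(G_k^{(j)})\|_1\le\frac1R.
\]
By freeness, $\ff[h_3(s_i)h_R(G_k^{(j)})]=0$, so that $\ff[h_3(F_k^{(i)})h_R(G_k^{(j)})]\to0$. Therefore
\[
\limsup_k\big|\ff[F_k^{(i)}G_k^{(j)}]\big|\le3/R
\]
for every $R>0$, which completes the proof.
\end{proof}

It remains to present the two examples announced in the Introduction.

\begin{example}[Divergent moments]\label{ex:cheb}
Let $U_n$ be the Chebyshev polynomial given by $U_n(2\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$. By \eqref{e:prod}, $U_n(\sigma_j)=I(e_j^{\otimes n})$. For an arbitrary sequence of orders $n=n_k\ge1$, put
\[
F_k=I(f_k)=\frac1{\sqrt k}\sum_{j=1}^kU_n(\sigma_j).
\]
Then $\ff[F_k^2]=1$ and $\ff[F_k^4]=2+(n-1)/k$.

We claim that $F_k$ always converges weakly to the standard semicircular law. The variable $\sigma_j$ is distributed as $2\cos\vartheta$ under the measure $\frac2\pi\sin^2\vartheta\,d\vartheta$ on $[0,\pi]$. Since $|U_n(2\cos\vartheta)|\le1/\sin\vartheta$, we have for $R\ge2$
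\[
\ff\big[U_n(\sigma_j)^2\one_{\{|U_n(\sigma_j)|>R\}}\big]\le2/R.
\]
Truncating each summand at level $R$ and centering it thus changes $F_k$ by at most $\sqrt{2/R}$ in $L^2$. For fixed $R$, the free cumulant of order $q\ge3$ of the modified sum is $O(k^{1-q/2})$. So all limit points of its law are centered semicircular, with standard deviation within $\sqrt{2/R}$ of $1$. The claim follows by letting $R\to\infty$.

Take $n_k=k^2$, and let $F_k'=I(f_k')$ be any self-adjoint multiple integral such that $\|F_k'-F_k\|_2\le1/2$. Then $F_k'$ has order $n$, and $\ff[F_kF_k']\ge1/2$. For $0<p<n$, regard the kernels as operators from $L^2(\RR_+^p)$ to $L^2(\RR_+^{n-p})$. The operator $f_k$ has $k$ nonzero singular values, all equal to $k^{-1/2}$. H\"older's inequality for Schatten norms gives
\[
\tfrac12\le\|f_k\|_{S_{4/3}}\|f_k'\|_{S_4}=k^{1/4}\,\|f_k'\cont{p}f_k'\|^{1/2}.
\]
Summing over $p$, we conclude from \eqref{e:prod} that $\ff[(F_k')^4]\ge(k^2-1)/(16k)\to\infty$.

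Take instead $n_k=\lfloor k^{4/5}\rfloor$, so that $\ff[F_k^4]\to2$. All mixed moments of the $U_n(\sigma_j)$ are nonnegative, by \eqref{e:prod}. Integrating over $\vartheta\le1/(n+1)$ shows that $\ff[U_n(\sigma_1)^6]\ge an^3$ for an absolute constant $a>0$. Hence $\ff[F_k^6]\ge an^3/k^2\to\infty$.
\end{example}

\begin{example}[Optimality of the exponent]\label{ex:opt}
Let $Q=(\sigma_1\sigma_2+\sigma_2\sigma_1)/\sqrt2$ and $0<\eta\le1/2$. Put
\[
F_{k,\eta}=\sqrt{\frac{1-\eta^2}k}\,\sum_{j=3}^{k+2}(\sigma_j^2-1)+\eta Q,\qquad W_\eta=\sqrt{1-\eta^2}\,\sigma_3+\eta Q.
\]
The vector $(F_{k,\eta},\sigma_1,\sigma_2)$ has orders $(2,1,1)$ and identity covariance. By the free central limit theorem, it converges to $(W_\eta,\sigma_1,\sigma_2)$ as $k\to\infty$, in moments and with bounded operator norms.

Consider the function $\Phi(\eta,t)=\ff[e^{\ii tW_\eta}e^{\ii t\sigma_1}e^{\ii t\sigma_2}]$, which is analytic near $(0,0)$. Among the moments of degree at most three in its expansion in $t$, only $\ff[W_\eta\sigma_1\sigma_2]=\eta/\sqrt2$ depends on $\eta$. Thus $\partial_\eta\Phi(0,t)=-\ii t^3/\sqrt2+O(t^4)$. We can therefore fix $t>0$ and $a>0$ such that, for all small $\eta$,
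\begin{equation}\label{e:lower}
|\Phi(\eta,t)-\Phi(0,t)|\ge a\eta.
\end{equation}

We now show that $\Kol(W_\eta,\sigma_3)=O(\eta^4)$. Let $\mu$ and $\mu_0$ be the laws of $W_\eta$ and $\sigma_3$. Since $\sqrt2\,Q$ is the difference of the squares of two free standard semicircular variables, the $R$-transform of $\mu$ is $w+\rho(w)$, where
\[
\rho(w)=\frac{\eta^4w^3}{2-\eta^2w^2}.
\]
By \cite{Bi}, the Cauchy transform of a free convolution with a semicircular law of variance $\tau$ extends continuously to the closed upper half-plane, and is bounded by $\tau^{-1/2}$. So $\mu$ has a continuous density, and its Cauchy transform $w=w(z)$ satisfies $|w|\le2$. For $\im z>0$,
\[
z=\frac1w+w+\rho(w),\qquad\int\log(z-y)\,\mu(dy)=-\log w+\frac{w^2}2+\int_0^wu\rho'(u)\,du.
\]
The first identity holds by analytic continuation. In the second, both sides have derivative $w$ with respect to $z$, and their difference vanishes at infinity.

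Let $z$ tend to a real point $x$ where the density is positive, and write $w=|w|e^{-\ii\vartheta}$ with $0<\vartheta<\pi$. As $\rho$ is real on the real axis, $\im\rho(w)=O(\eta^4)\im w$. The imaginary part of the first identity thus gives $|w|=1+O(\eta^4)$. Its real part, and the imaginary part of the second identity, then give uniformly in $x$
\[
x=2\cos\vartheta+O(\eta^4),\qquad\pi\mu((x,\infty))=\vartheta-\tfrac12\sin2\vartheta+O(\eta^4).
\]
Now $\pi\mu_0((2\cos\vartheta,\infty))=\vartheta-\frac12\sin2\vartheta$, and $\mu_0$ has a bounded density. Hence the two distribution functions differ by $O(\eta^4)$ at such points $x$. This bound extends to the support of $\mu$ by continuity, and to the whole line by monotonicity.

It follows that $\lim_k\Kol(F_{k,\eta},\sigma_3)=O(\eta^4)$, and by \eqref{e:kol} that $\limsup_k\Delta(F_{k,\eta})=O(\eta^4)$. The other two components are exactly semicircular. If \eqref{e:quant}, or the bound of Remark \ref{r:opt}, held with some constant and an exponent $b>1/4$, then letting $k\to\infty$ and using \eqref{e:lower} would give $\eta=O(\eta^{4b})$ as $\eta\to0$. This is impossible.
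\end{example}

\end{document}
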